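# Complete Robustness Verification of Anchor-based Object Detectors: Decidable for YOLOv2 and YOLOv3, Equivalent to Tarski's Problem for SSD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal verifiers have begun to handle anchor-based object detectors, and the next goal is a complete verifier for the whole pipeline, including box decoding and non-maximum suppression (NMS). We show that the difficulty of this goal depends on how box centres are decoded. We work with piecewise-linear networks with rational weights, polyhedral perturbations and exact real arithmetic. For the YOLOv2 and YOLOv3 heads we give an unconditional complete verifier, for any number of objects and classes, and prove that the problem is $\forall\mathbb R$-complete. For the SSD head we prove that the problem is Turing-equivalent to the theory of the real exponential field, whose decidability is Tarski's open exponential function problem. Both lower bounds hold for affine networks with one class under $\ell_\infty$ perturbations, on scenes with unboundedly many overlapping objects. The same division governs the precision that interval methods need. A positive output margin for these YOLO heads is at worst doubly exponentially small. For SSD, a computable lower bound on positive margins exists if and only if Tarski's problem has a positive answer.

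## 1 Introduction

Object detectors are used in driving and aviation, where one wants a proof that small changes to an image cannot corrupt the detections. For piecewise-linear classifiers, complete verifiers provide such proofs: given enough time, they certify the property or refute it [6]. A detector adds three further stages. It decodes boxes through sigmoids and exponentials, compares them by Intersection-over-Union (IoU), and filters them by NMS.

Brückner et al. [1] recently introduced IoUCert, which verifies single-object SSD and YOLO models by computing optimal IoU bounds from interval bounds on the predicted offsets. They present it as a step towards end-to-end verification and leave multiple objects and NMS open. They also state that IoUCert is complete when combined with branching. That statement needs a margin hypothesis, since branching can fail to terminate even for one anchor (Example 1). So it was not known whether any complete verifier exists for these detectors.

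We answer this question for YOLOv2 and YOLOv3, and show that for SSD it is a classical open problem. Throughout, networks are piecewise linear with rational weights, perturbation sets are rational polytopes, and arithmetic is exact. Our contributions are as follows.

- We give a complete verifier for the full YOLOv2 and YOLOv3 pipelines. It reduces an instance in polynomial time to one sentence of the existential theory of the reals, and it relies on no conjecture (Theorem 1).
- We prove that this reduction is optimal: the problem is $\forall\mathbb R$-complete. For YOLOv2 with an unbounded number of classes, this holds even in the single-object setting of [1] (Theorem 2).
- We prove that a complete verifier for the multi-object SSD pipeline exists if and only if the theory of the real exponential field is decidable (Theorem 3).
- We determine how small a positive output margin can be for the two YOLO heads, and show that any computable bound for SSD would solve Tarski's problem (Theorem 4).

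The reason for the division is simple. A YOLO head sees the network's outputs only through their exponentials, so the exponential can be removed by a change of coordinates. An SSD head decodes centres linearly and sizes exponentially. IoU compares centres with sizes, so NMS can test equations between a number and an exponential.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the verifier and Section 5 the lower bounds. Section 6 discusses limitations and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

Formal verification of detectors began with bounds on the IoU of simple regression models [2,3]. IoUCert [1] extended it to anchor-based heads. Other certificates come from median smoothing [4] or from Lipschitz-constrained architectures [5]. None of these methods is an exact decision procedure for a pipeline with NMS.

Verification of ReLU networks against linear specifications is coNP-complete [6,7], and Wurm [10] relates other activations to the existential theory of the reals. Two results are closest to ours. Ivanov et al. [8] decide reachability for sigmoid networks with one hidden layer and interval inputs, by substituting variables for exponentials. We carry their substitution through an arbitrary piecewise-linear network and obtain an exact complexity. Isac et al. [9] show that verification is equivalent to Tarski's problem for networks with smooth activations in arbitrarily many layers. Our equivalence needs no activation at all. It arises from the standard SSD head, and it disappears when the centre decoder is replaced by YOLO's. Approximate decision procedures for such theories are given by Gao et al. [11].

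We borrow three further ideas. The arithmetic-geometric mean was used by Brent [13] to evaluate elementary functions, and by Allender et al. [12] to approximate real constants by small circuits. Scaling an equation system into a small neighbourhood of the origin is standard in $\exists\mathbb R$-hardness proofs [14]. Propagating a bit through a greedy independent-set computation goes back to Cook [15].

## 3 Background

### 3.1 Object Detection

A box $(c_x,c_y,w,h)$ is an axis-parallel rectangle given by its centre and its positive side lengths. A detector consists of a network and a head. The network $N$ is feed-forward. Each neuron computes a rational affine function of the inputs and earlier neurons, or the maximum of several such functions. This covers convolution, ReLU, LeakyReLU, MaxPool and AvgPool.

For each anchor, $N$ returns offsets $o_0,\dots,o_3$ and some logits. We call these its *raw outputs*. The head processes them in three steps.

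**Step 1: Box construction.** We use the decoders listed in [1] for SSD [16], YOLOv2 [17] and YOLOv3 [18]. Here $\sigma(z)=e^z/(1+e^z)$. The anchor parameters $p_i$, the stride $s$ and the positive constants $v_1,v_2$ are rational. The formulas for $c_y$ and $h$ are analogous.

| Head | $c_x$ | $w$ | Class scores |
|---|---|---|---|
| SSD | $p_0+v_1p_2o_0$ | $p_2e^{v_2o_2}$ | softmax, including background |
| YOLOv2 | $(\sigma(o_0)+p_0)s$ | $p_2s\,e^{o_2}$ | $\sigma(\text{objectness})\cdot\text{softmax}$ |
| YOLOv3 | $(2\sigma(o_0)-\frac12+p_0)s$ | $p_2s\,(2\sigma(o_2))^2$ | $\sigma(\text{objectness})\cdot\sigma(\text{class logit})$ |

**Step 2: Scoring.** Each anchor takes the label and score of its best non-background class. Anchors with score below $\tau_{\rm class}$ are discarded.

**Step 3: NMS.** The remaining boxes are visited in order of decreasing score. A box is kept unless its IoU with an already kept box of the same label exceeds $\tau_{\rm nms}$. All ties are broken in favour of the smaller index.

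As in [1, Appendix A], the output is *correct* for ground truth boxes $g_1,\dots,g_m$ if exactly $m$ boxes are kept and each $g_j$ has a kept box of its class with IoU at least $\tau_{\rm iou}$.

### 3.2 Neural Network Verification

An *instance* consists of a detector, rational thresholds in $(0,1)$, rational ground truth boxes, and a polytope $\zeta_x$ of images given by rational inequalities. Numbers are written in binary, and $L$ is the total length. The instance is *robust* if the output is correct for every $x\in\zeta_x$. A *complete verifier* is an algorithm that decides robustness of every instance.

The *margin* of an instance is
$$\mu=\inf\{\|o-N(x)\|_\infty : x\in\zeta_x,\ \text{the raw output vector } o \text{ gives an incorrect result}\}.$$
If $\mu>0$, the instance is robust. Moreover, every interval enclosure of a point $N(x)$, $x\in\zeta_x$, with widths below $\mu$ contains only correct raw outputs.

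### 3.3 Theories of the Reals

An *existential formula* consists of real existential quantifiers followed by a Boolean combination of integer polynomial inequalities, with exponents in unary. The class $\exists\mathbb R$ contains the problems that reduce in polynomial time to the truth of existential sentences. Their complements form $\forall\mathbb R$. We have $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [19].

Write $\mathrm{Th}(\mathbb R_{\exp})$ for the first-order theory of $(\mathbb R,+,\cdot,<,\exp)$. Tarski asked whether it is decidable. It is decidable if Schanuel's conjecture holds [24], and no unconditional answer is known.

We use five published results.

**Fact 1** ([20, Theorem 14.16]). An existential formula of length $L$ with at most two free variables is equivalent to a quantifier-free formula whose integer polynomials have degrees and coefficient bit lengths at most $2^{\mathrm{poly}(L)}$.

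**Fact 2** ([21]). There is an absolute constant $C$ with the following property. If $F\ne0$ is an integer polynomial of degree at most $D$, and the absolute values of its coefficients sum to at most $H$, where $D\ge1$ and $H\ge3$, then $|F(e)|\ge\exp(-CD^2(D+\ln H))$.

**Fact 3** ([22, Chapter 7]). The arithmetic-geometric mean satisfies $1/\mathrm{AGM}(1,t)=\frac2\pi\ln(4/t)+O(t)$, uniformly for $0<t\le1$.

**Fact 4** ([23]). Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete.

**Fact 5** ([24]). $\mathrm{Th}(\mathbb R_{\exp})$ is axiomatised by a recursive set of sentences together with its true existential sentences.

## 4 Method

Call a head *purely exponential* if each box coordinate and each class score is a rational function, given by an arithmetic circuit over $\mathbb Q$, of the exponentials of the raw outputs. The YOLOv2 and YOLOv3 heads are purely exponential. The SSD head is not, because $c_x$ is affine in $o_0$.

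### 4.1 Coordinate Transformation

IoUCert changes coordinates at the output, from offsets to box corners. We change coordinates at every neuron and every pixel, replacing its value $z$ by $Z=e^z$. For integers $\alpha_v$ and $\beta$,
$$\sum_v\alpha_vz_v\le\beta\quad\Longleftrightarrow\quad\prod_vZ_v^{\alpha_v}\le e^\beta. \tag{1}$$
The network and the perturbation set thus become polynomial constraints. A purely exponential head is already rational in the new variables. The only transcendental quantity left is the constant $e$.

**Lemma 1.** *From an instance with a purely exponential head, one can compute in polynomial time an existential formula $\Phi(E)$ such that the instance is non-robust if and only if $\Phi(e)$ holds.*

*Proof.* See Appendix A.

### 4.2 Eliminating the Constant $e$

The truth value of $\Phi(E)$ is constant on a doubly exponentially small interval around $e$. A rational number in that interval may need exponentially many bits. However, a short existential formula can locate a point of the interval.

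**Lemma 2.** *From an existential formula $\Phi(E)$, one can compute in polynomial time an existential sentence that is true if and only if $\Phi(e)$ holds.*

*Proof.* See Appendix B.

### 4.3 Robustness Verification Algorithm

**Algorithm 1.**

1. Build the formula $\Phi(E)$ of Lemma 1.
2. Convert it into the sentence of Lemma 2.
3. Decide that sentence. Return NONROBUST if it is true and ROBUST otherwise.

**Theorem 1.** *For purely exponential heads, including YOLOv2 and YOLOv3, Algorithm 1 is a complete verifier. Robustness lies in $\forall\mathbb R$, and hence in PSPACE.*

*Proof.* Combine Lemmas 1 and 2 with [19]. ∎

## 5 Lower Bounds

We now show that the head alone is hard to verify. Fix a rational $\tau_{\rm class}\in(0,1)$. Call an instance *simple* if:

- the network is affine, and each raw output depends on at most one pixel;
- there is one class, and the anchors form a stride-one grid with three fixed shapes;
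- $\tau_{\rm iou}=\tau_{\rm nms}=\frac12$;
- $\zeta_x$ is an $\ell_\infty$ ball whose centre is detected correctly.

We shift pixel values so that this ball is $[-\epsilon,\epsilon]^d$.

### 5.1 NMS Tests Equations

Let $U(a)$ be the displacement of a box centre caused by the horizontal offset $a$. Let $W(b)$ be the factor by which the width offset $b$ scales the box. For SSD we rescale the offsets by rational constants. At stride one this gives:

| Head | $U(a)$ | $W(b)$ |
|---|---|---|
| SSD | $a$ | $e^b$ |
| YOLOv2 | $\sigma(a)-\frac12$ | $e^b$ |
| YOLOv3 | $2\sigma(a)-1$ | $(2\sigma(b))^2$ |

A *test* is an equation
$$U(a)-U(a')=2\,(W(b)-1), \tag{2}$$
in which each of $a,a',b$ is a pixel $x_k$, twice a pixel, or a rational constant in $[-\epsilon,\epsilon]$. Its *residual* is the absolute difference of its two sides.

To implement a test, we squeeze one box between two shorter boxes. It avoids an IoU above $\frac12$ with both neighbours exactly when (2) holds. We then chain the tests so that one spurious box survives NMS exactly when all of them hold.

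**Lemma 3.** *For each of the three heads there are constants $\epsilon\in\mathbb Q_{>0}$ and $C$ with the following property. From a list of tests, one can compute in polynomial time a detector and a ground truth such that, for $x\in[-\epsilon,\epsilon]^d$, the output is incorrect if and only if all tests hold at $x$. The instance is simple if some test fails at $0$.*

*Let $\rho$ be the minimum over this cube of the largest residual. Then $\mu\le C\rho$, and $\rho>0$ implies $\mu>0$.*

*Proof.* See Appendix C.

### 5.2 Equations Encode Arithmetic

An *arithmetic system* is a finite set of equations in real unknowns $\xi_1,\dots,\xi_q$ of the forms
$$\xi_k=1,\qquad \xi_k=\xi_i+\xi_j,\qquad \xi_k=\xi_i\xi_j .$$
An *exponential system* may also contain equations $\xi_k=e^{\xi_i}$.

**Lemma 4.** *Let $S$ be an arithmetic system or, for the SSD head, an exponential system. From $S$ and positive integers $B,K$ in binary, one can compute in polynomial time a list of tests such that:*

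1. *some test fails at $0$;*
2. *if all tests hold at a point of $[-\epsilon,\epsilon]^d$, then $S$ has a real solution;*
3. *if $S$ has a solution in $[-B,B]^q$, then all tests hold at a point of $[-\epsilon/K,\epsilon/K]^d$.*

*Proof.* See Appendix D.

**Theorem 2.** *For YOLOv2 and for YOLOv3, robustness is $\forall\mathbb R$-complete, already on simple instances. For YOLOv2 it is also $\forall\mathbb R$-complete for one object and an affine network, when the number of classes is part of the input.*

**Theorem 3.** *For SSD, robustness is Turing-equivalent to $\mathrm{Th}(\mathbb R_{\exp})$, already on simple instances. In particular, a complete verifier for SSD exists if and only if $\mathrm{Th}(\mathbb R_{\exp})$ is decidable.*

*Proofs.* See Appendix E.

Theorem 2 rules out an exact polynomial-time encoding of YOLO verification as a mixed-integer linear programme, unless $\mathrm{NP}=\exists\mathbb R$.

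The hardness does not come from a borderline perturbation radius. For any fixed $K$, both lower bounds for simple instances persist under the promise that the instance is either robust or has a counterexample within radius $\epsilon/K$.

### 5.3 Consequences for Branch-and-Bound

We first show why the completeness statement in [1, Theorem 2] needs a margin.

**Example 1.** Take one SSD or YOLOv2 anchor with a constant score above the threshold. On input $x\in[-\frac1{10},\frac1{10}]$, let it predict a box with a fixed centre and size $e^x\times e^{-x}$. Let the ground truth be the concentric box of size $\frac43\times\frac32$, and let $\tau_{\rm iou}=\frac12$. The IoU is always $\frac12$, so the instance is robust.

On any subinterval $[\alpha,\beta]$ with $\alpha<\beta$, interval bounds on the offsets admit a box of area $e^{\alpha-\beta}<1$. Even optimal IoU bounds therefore return UNKNOWN. There is no neuron to split, and no finite splitting of the input helps.

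For instances with a positive margin, one can ask how precise the bounds must become.

**Theorem 4.**

*(a) For YOLOv2 and YOLOv3, every instance with $\mu>0$ has $\mu\ge2^{-2^{\mathrm{poly}(L)}}$. For every $q$ there is a simple instance of length $\mathrm{poly}(q)$ with $0<\mu\le O(2^{-2^q})$.*

*(b) For SSD, there is a computable function $f$ such that $\mu>0$ implies $\mu\ge1/f(L)$ if and only if $\mathrm{Th}(\mathbb R_{\exp})$ is decidable.*

*Proof.* See Appendix F.

## 6 Scope and Limitations

Theorem 1 applies to every purely exponential head, including heads that predict side distances by an exponential or a softmax expectation. It requires a piecewise-linear network, so it does not cover SiLU or attention layers. The lower bound in Theorem 3 uses only an affine centre and an exponential width. It therefore applies to other one-stage heads with this parametrisation.

Our results concern exact real arithmetic and worst-case instances. In the hard instances, the outcome turns on exact or extremely close comparisons, so approximate verification in the sense of [11] is unaffected. We report no experiments and do not claim that Algorithm 1 is practical.

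The SSD reduction uses unboundedly many overlapping objects and perturbed pixels. We leave open whether SSD verification is unconditionally decidable for one object, or for one-parameter perturbations such as brightness.

## 7 Conclusion

For piecewise-linear networks, end-to-end verification of YOLOv2 and YOLOv3 is decidable and $\forall\mathbb R$-complete. End-to-end verification of SSD is equivalent to Tarski's exponential function problem. The difference lies in one line of the decoder. A designer who wants a complete verifier can guarantee one by letting the head depend only on the exponentials of the raw outputs.

## A Proof of Lemma 1

**The network.** Introduce a variable $z_v$ for each pixel and each neuron. An equation $z_v=\max_k\ell_k(z)$ says that $z_v\ge\ell_k(z)$ for all $k$ and $z_v\le\ell_k(z)$ for some $k$. Hence the statement "$x\in\zeta_x$ and the $z_v$ are the values computed on $x$" is a polynomial-size Boolean combination of rational linear inequalities.

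Clear the denominators of each inequality, which leaves integers of polynomial bit length. Apply (1), writing $E$ for $e$, and require $E>0$ and $Z_v>0$. Each power is computed by repeated squaring, with one new variable and one quadratic equation for each multiplication or inversion. Since $\exp:\mathbb R\to\mathbb R_{>0}$ is a bijection, the solutions for $E=e$ correspond exactly to the images in $\zeta_x$.

**The head.** By assumption, boxes and class scores are computed by arithmetic circuits from the $Z_v$. Labels, scores and IoU values are obtained from them by arithmetic and comparisons. Introduce a uniquely determined variable for each intermediate value.

Write $j\prec i$ if anchor $j$ has a larger score than anchor $i$, or the same score and $j<i$. Introduce $k_i\in\{0,1\}$ and impose, for every $i$,
$$k_i=1\iff \mathrm{score}_i\ge\tau_{\rm class}\ \wedge\ \bigwedge_{j\ne i}\neg\big(j\prec i\ \wedge\ k_j=1\ \wedge\ \mathrm{label}_j=\mathrm{label}_i\ \wedge\ \mathrm{IoU}(b_j,b_i)>\tau_{\rm nms}\big),$$
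where $b_i$ is the box of anchor $i$. By induction along $\prec$, these conditions have exactly one solution, and it marks the boxes kept by NMS. The rule of [1], which keeps only the top-scoring box, is expressed by dropping the label and IoU conditions.

**The specification.** Finally, assert that $\sum_ik_i\ne m$, or that some ground truth box has no $i$ with $k_i=1$, the right label and IoU at least $\tau_{\rm iou}$. Quantify all variables except $E$. The resulting formula $\Phi(E)$ has polynomial size, and $\Phi(e)$ states that a counterexample exists. ∎

## B Proof of Lemma 2

Let $L$ be the length of $\Phi$.

**Step 1: $\Phi$ is constant near $e$.** Apply Fact 1. Let $F$ be a non-zero polynomial of the resulting formula, with degree at most $D$ and coefficient sum at most $H$ in absolute value. Both $D$ and $\ln H$ are at most $2^{\mathrm{poly}(L)}$.

Fact 2 gives $|F(e)|\ge2^{-2^{\mathrm{poly}(L)}}$, while $|F'|\le DH3^D$ on $[2,3]$. So there is a fixed polynomial $P$ such that no such $F$ vanishes within $2^{-2^{P(L)}}$ of $e$. The truth value of $\Phi$ is constant on that interval.

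**Step 2: an approximate logarithm.** Let $\gamma=2^{-2^r}$, which is defined by $r$ squarings of $\frac12$. For $t\in[\gamma^2/3,\gamma^2]$, put
$$a_0=1,\quad b_0=t,\quad a_{j+1}=\tfrac12(a_j+b_j),\quad b_{j+1}=\sqrt{a_jb_j},\qquad G(t)=1/a_J,$$
where $J=2r+4$. The function $G$ is continuous, and its graph is defined by $O(r)$ polynomial equations and inequalities.

The ratios $\lambda_j=b_j/a_j\in(0,1]$ satisfy
$$\lambda_{j+1}=\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\ge\sqrt{\lambda_j},\qquad 1-\lambda_{j+1}=\frac{(1-\sqrt{\lambda_j})^2}{1+\lambda_j}\le(1-\lambda_j)^2 .$$
Since $\lambda_0\ge\gamma^4=2^{-2^{r+2}}$, the first inequality gives $\lambda_{r+2}\ge\frac12$. The second then gives $1-\lambda_J\le\gamma^4$. As $t\le b_J\le\mathrm{AGM}(1,t)\le a_J$,
$$0\le\frac1{\mathrm{AGM}(1,t)}-G(t)\le\frac{1-\lambda_J}{b_J}\le3\gamma^2 .$$
By Fact 3, $G(t)=\frac2\pi\ln(4/t)+O(\gamma^2)$ with an absolute implied constant.

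**Step 3: locating $e$.** Let $\Psi_r(E)$ be the existential formula stating that $2\le E\le3$ and
$$\gamma\,\big(G(\gamma^2/E)-G(\gamma^2)\big)=G\big(\gamma^2/(1+\gamma)\big)-G(\gamma^2).$$
By Step 2, the left side minus the right side equals
$$\tfrac2\pi\big(\gamma\ln E-\ln(1+\gamma)\big)+O(\gamma^2)=\tfrac{2\gamma}\pi\big(\ln E-1+O(\gamma)\big),$$
uniformly for $E\in[2,3]$. For large $r$ this is negative at $2$ and positive at $3$, so $\Psi_r$ has a solution. Every solution satisfies $|E-e|=O(\gamma)$.

Take $r=P(L)+r_0$ for a sufficiently large absolute constant $r_0$. All solutions of $\Psi_r$ then lie in the interval of Step 1. Hence $\exists E\,(\Psi_r(E)\wedge\Phi(E))$ is equivalent to $\Phi(e)$. ∎

## C Proof of Lemma 3

**Layout.** Let there be $M$ tests, numbered $0,\dots,M-1$. Every cell has anchors of sizes $36\times15$, $36\times20$ and $36\times12$. Choose coordinates in which the cell centres of one row are integer points of the horizontal axis.

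For $i=0,\dots,M-1$, activate the following *primary* anchors $P_j$ and *reserve* anchors $R_j$ in that row.

| $j$ | Height | Centre of $P_j$ | Centre of $R_j$ |
|---|---|---|---|
| $3i+1$ | 15 | $24i$ | $24i+2$ |
| $3i+2$ | 20 | $24i+8$ | $24i+11$ |
| $3i+3$ | 12 | $24i+12$ | $24i+16$ |

Activate one more primary $P_{3M+1}$, of height 15, at $24M$. There are $m=3M$ objects, and $g_j$ is the anchor box of $R_j$.

Give the active anchors constant logits whose scores exceed $\tau_{\rm class}$ and strictly decrease in the order
$$P_1,R_1,P_2,R_2,\dots,P_{3M},R_{3M},P_{3M+1}.$$
Give all other anchors constant scores below $\tau_{\rm class}$.

**Conflicts.** Two boxes *conflict* if their IoU exceeds $\frac12$. Equivalently, three times their intersection exceeds the sum of their areas. Two of our anchor boxes, with heights $h\le h'$, conflict exactly when their centres are at distance less than $24-12h'/h$. This limit is:

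| Heights | 15, 20 | 20, 12 | 12, 15 | equal |
|---|---|---|---|---|
| Limit | 8 | 4 | 9 | 12 |

Call $(P_{3i+1},P_{3i+2})$ and $(P_{3i+2},P_{3i+3})$ *critical pairs*. At zero offsets, the following statements hold.

- **(C1)** $P_j$ and $R_j$ conflict, and both have IoU above $\frac12$ with $g_j$. The distances are at most 4.
- **(C2)** $R_j$ conflicts with $P_{j+1}$. The distances are $6,1,8$, against the limits $8,4,9$.
- **(C3)** $R_j$ conflicts with neither $P_l$ nor $R_l$ for $l<j$. For $l=j-1$ the nearer box is $R_l$, at distances $9,5,10$, against the limits $8,4,9$. For $l\le j-2$ the distance is at least 14.
- **(C4)** Two primaries do not conflict unless they form a critical pair. Every other pair has heights 12 and 15 and distance 12, or has distance at least 16.

All these comparisons are strict. Up to translation, only finitely many pairs are close enough to matter. So there is $\eta>0$, independent of $M$, such that (C1)–(C4) hold whenever all offsets have absolute value at most $\eta$.

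**Claim.** *For such offsets, the output is incorrect if and only if no critical pair conflicts.*

Suppose no critical pair conflicts. By (C1) and (C4), and induction along the score order, each primary is kept and each reserve is suppressed. There are $m+1$ output boxes, so the output is incorrect.

Otherwise, let $j\le3M$ be least such that $P_j$ conflicts with $P_{j-1}$. As before, $P_1,\dots,P_{j-1}$ are kept and their reserves are suppressed. Then $P_j$ is suppressed, and $R_j$ is kept by (C3). By (C2), $P_{j+1}$ is suppressed, and $R_{j+1}$ is kept by (C3). This continues until $R_{3M}$ suppresses $P_{3M+1}$. Exactly one of $P_l,R_l$ is kept for each $l\le3M$, so the output is correct by (C1). This proves the claim.

**The tests.** Let test $i$ have arguments $a,a',b$. Give $P_{3i+1}$ and $P_{3i+3}$ the horizontal offset $a'$. Give $P_{3i+2}$ the horizontal offset $a$ and the width offset $b$. Set all other offsets to zero. Each raw output is then an affine function of at most one pixel.

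Put $u=U(a)-U(a')$ and $\omega=W(b)$. For small $\epsilon$, the middle box overlaps its left neighbour in a rectangle of size $(10+18\omega-u)\times15$. It overlaps its right neighbour in a rectangle of size $(14+18\omega+u)\times12$. The three boxes have areas $540$, $720\omega$ and $432$. Hence the two critical pairs are free of conflict exactly when
$$45(10+18\omega-u)\le540+720\omega\quad\text{and}\quad36(14+18\omega+u)\le432+720\omega .$$
These inequalities simplify to $u\ge2(\omega-1)$ and $u\le2(\omega-1)$. Together they are equation (2).

Choose $\epsilon$ small enough that these formulas apply and all offsets are at most $\eta/2$ in absolute value. The claim gives the first part of the lemma.

**The margin.** Decrease $\epsilon$ so that the same conditions hold with $a$ replaced by
$$a^*=U^{-1}\big(U(a')+2(W(b)-1)\big).$$
Take a point $x$ at which the largest residual is $\rho$. In every middle box, replace the raw output $a$ by $a^*$. All tests now hold, so the result is incorrect. Since $U^{-1}$ is Lipschitz near $0$, the raw outputs have moved by $O(\rho)$. Thus $\mu\le C\rho$.

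On a sufficiently small closed neighbourhood of the compact set $N(\zeta_x)$, the score comparisons and (C1)–(C4) are unchanged. By the claim, the incorrect raw outputs in this neighbourhood are described by non-strict IoU inequalities, so they form a closed set. If $\rho>0$, this set is disjoint from $N(\zeta_x)$, and hence $\mu>0$. ∎

## D Proof of Lemma 4

Call $X_k=U(x_k)$ the *value* of pixel $x_k$. Let $t=2^{-r}\le\epsilon$, with $r\ge1$ chosen below, and put $T=U(t)>0$. Note that $U(0)=0$ and $W(0)=1$. Tests express the following relations, where $y$ is a fresh pixel each time.

**Constant.** The test $U(x_k)-U(t)=2(W(0)-1)$ says that $X_k=T$.

**Addition.** The tests
$$U(x_k)-U(x_i)=2(W(y)-1),\qquad U(x_j)=2(W(y)-1)$$
give $X_k=X_i+X_j$.

**A quadratic.** For SSD and YOLOv2, the tests $U(x_i)=2(W(y)-1)$ and $U(x_k)=2(W(2y)-1)$ give
$$X_k=Q(X_i),\qquad Q(X)=2X+\tfrac12X^2 .$$
For YOLOv3, the single test $U(x_k)=2(W(x_i)-1)$ gives $X_k=Q(X_i)$ with $Q(X)=4X+2X^2$.

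**Equality of products.** In both cases, $Q(X+Y)-Q(X)-Q(Y)$ is a fixed non-zero multiple of $XY$. So a constant number of additions, quadratics and fresh pixels expresses $X_iX_j=X_kX_l$.

Now impose $X_0=T$, which fails at the origin and so gives property 1. Represent each unknown by $X_i=T\xi_i$. The three arithmetic equations become
$$X_k=T,\qquad X_k=X_i+X_j,\qquad X_0X_k=X_iX_j .$$

**Exponentials.** For SSD, $U$ is the identity, so $T=2^{-r}$. To encode $\xi_k=e^{\xi_i}$, take a fresh pixel $y$ with value $Y$. The test $U(y)=2(W(x_i)-1)$ gives $Y=2(e^{X_i}-1)$.

Introduce values $Z_0,\dots,Z_r$, where $Z_r$ is $X_k$, and impose
$$2^{r+1}(Z_0-X_0)=Y,\qquad X_0Z_{j+1}=Z_j^2\quad(0\le j<r).$$
The first relation uses one subtraction and $r+1$ doublings. It gives $Z_0=Te^{T\xi_i}$, and then $Z_j=Te^{2^jT\xi_i}$. In particular $X_k=Te^{\xi_i}$, as required.

If all tests hold, then $\xi_i=X_i/T$ solves $S$. This is property 2.

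For property 3, take a solution in $[-B,B]^q$, and suppose that $tB$ is below a small absolute constant. Assign every value as the relations dictate. We check that each is $O(tB)$, with an absolute implied constant.

- We have $T=O(t)$, so $|X_i|=O(tB)$.
- The auxiliary values in a product relation are bounded sums of such values and their images under $Q$.
- In an exponential relation, $|Y|=O(tB)$, and the doubled values are at most $|Y|$ in absolute value. Each $Z_j/T$ lies between $1$ and $\xi_k$.

The functions $U$ and $2(W-1)$ are smooth, vanish at $0$, and have positive derivative there. Each pixel is the preimage of one of these small values under one of these functions. So all tests hold at a point with $\|x\|_\infty=O(tB)$. A choice $r=O(1+\log(BK))$ makes this at most $\epsilon/K$. ∎

## E Proofs of Theorems 2 and 3

### E.1 Theorem 2

Membership in $\forall\mathbb R$ is Theorem 1.

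**Simple instances.** Take quadratic polynomials in $\xi_1,\dots,\xi_n$ as in Fact 4. Add the equation $\xi_1^2+\dots+\xi_{n+1}^2=1$, with one new unknown. Name all intermediate sums and products, build integer coefficients by doubling and addition, and express $\xi=0$ as $\xi=\xi+\xi$.

This gives an arithmetic system $S$ of polynomial size. It is solvable exactly when the polynomials have a common zero in the unit ball. All its solutions are bounded by a computable $B$ of polynomial bit length.

Apply Lemmas 4 and 3. If $S$ is unsolvable, the resulting simple instance is robust. If $S$ is solvable, the instance has a counterexample within radius $\epsilon/K$. This proves hardness, including the promise version.

**One object.** For YOLOv2, consider equations
$$e^{a_j}+e^{b_j}=2\qquad(j=1,\dots,M),$$
where $a_j,b_j$ are rational affine forms of absolute value at most 1 on $\zeta_x$, and $a_1=b_1=0$. We build a detector that fails exactly when they all hold.

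Use classes $0,\dots,2M$ and boxes of size $36\times20$. The object has class 0 and is centred at 0. Anchor 0 predicts a box centred at 16, and anchors $1,\dots,M$ predict a box centred at 8. All predictions conflict, so NMS keeps only the top-scoring one. This box matches the object unless it comes from anchor 0.

All anchors have the same constant objectness logit and the same constant logit for class 0. Choose these large enough that every anchor has label 0 and passes the threshold. The other class logits of anchor 0 are $a_1,b_1,\dots,a_M,b_M$. Those of anchor $j\ge1$ are $M$ copies of $a_j$ and $M$ copies of $b_j$.

Anchor 0 wins ties, so it is kept exactly when
$$\sum_{i=1}^M(e^{a_i}+e^{b_i})\le M(e^{a_j}+e^{b_j})\quad\text{for all } j .$$
This says that all $M$ sums $e^{a_j}+e^{b_j}$ are equal. Since the first is 2, it says that all the equations hold.

Now give pixel $x_k$ the value $X_k=e^{x_k}-1$. The three basic relations of Appendix D are expressed by the following pairs $(a,b)$.

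- The pair $a=b=x_k-t$ gives $X_k=e^t-1$.
- The pairs $(x_i-y,\,x_j-y)$ and $(x_k-y,\,-y)$ give $X_k=X_i+X_j$.
- The pair $a=b=x_k-2x_i$ gives $X_k=2X_i+X_i^2$.

The rest of Appendix D for arithmetic systems applies unchanged, and so does the reduction from Fact 4. ∎

### E.2 Theorem 3

**From SSD to the theory.** The network, the decoder and the NMS conditions of Appendix A can all be written directly in the language of $\mathbb R_{\exp}$. So non-robustness is an existential sentence of that language, and one query to $\mathrm{Th}(\mathbb R_{\exp})$ decides it.

**From the theory to SSD.** Every existential sentence of $\mathbb R_{\exp}$ is effectively equivalent to the solvability of an exponential system. To see this, push negations to the atoms. Replace $F>0$ by $Fu^2=1$, $F\ge0$ by $F=u^2$, and $F\ne0$ by $Fu=1$, with a new unknown $u$ each time. Combine equations by products for disjunctions and by sums of squares for conjunctions. Then name every subterm.

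For such a system $S$, let $I(S,B)$ be the simple SSD instance given by Lemmas 4 and 3. If $S$ is unsolvable, every $I(S,B)$ is robust. If $S$ is solvable, then $I(S,B)$ has a counterexample within radius $\epsilon/K$ for all large $B$.

By running through all pairs $(S,B)$, an oracle for these instances enumerates the true existential sentences. An algorithm for the promise problem also suffices, if its runs are interleaved.

By Fact 5, $\mathrm{Th}(\mathbb R_{\exp})$ then has a set of axioms that is enumerable relative to the oracle. The theory is complete. So we can decide any sentence by enumerating proofs until we reach the sentence or its negation. ∎

## F Proof of Theorem 4

**(a) Lower bound on the margin.** Extend the formula of Lemma 1 by a free variable $\Delta\ge1$. Feed the head with new positive variables, each within a factor $\Delta$ of the corresponding exponentiated raw output. Call the result $\Phi(E,\Delta)$.

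Suppose $0<\mu<\infty$. The set of $\Delta$ satisfying $\Phi(e,\Delta)$ is upward closed and has infimum $e^\mu$. By Fact 1, its boundary point $e^\mu$ is a root of $F(e,\cdot)$ for some non-zero integer polynomial $F$ whose degree and coefficient bit length are at most $2^{\mathrm{poly}(L)}$.

Write $F(E,1+y)=\sum_{k\ge k_0}F_k(E)y^k$ with $F_{k_0}\ne0$. The $F_k$ obey bounds of the same form. Put $y=e^\mu-1$. If $y>1$ there is nothing to prove. Otherwise,
$$|F_{k_0}(e)|\le y\sum_{k>k_0}|F_k(e)|\le y\,2^{2^{\mathrm{poly}(L)}} .$$
Fact 2 bounds the left side below by $2^{-2^{\mathrm{poly}(L)}}$. The required bound follows for $y$, and hence for $\mu=\ln(1+y)$.

**(a) Small margins.** Apply Lemma 4, with $B=K=1$, to a system stating that $\xi_1=\frac12$ and $\xi_{i+1}=\xi_i^2$ for $1\le i\le q$. The first equation is written as $\xi'=1$ and $\xi'=\xi_1+\xi_1$.

The resulting tests hold at some point of the cube. At every such point, $X_{q+1}=T\,2^{-2^q}$, where $0<T\le1$. Add the test $U(x_{q+1})-U(0)=2(W(0)-1)$, which says that $X_{q+1}=0$.

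The tests are now inconsistent, so compactness gives $0<\rho\le2^{-2^q}$. By Lemma 3, $0<\mu\le C\,2^{-2^q}$. The instance is simple and has length $\mathrm{poly}(q)$.

**(b)** Suppose $\mathrm{Th}(\mathbb R_{\exp})$ is decidable. The statements $\mu>0$ and $\mu\ge1/k$ are sentences of its language. For each of the finitely many instances of length $L$, test whether $\mu>0$, and if so search for $k$ with $\mu\ge1/k$. The largest $k$ found, or 1 if there is none, defines a computable $f(L)$.

Conversely, suppose a computable $f$ exists, and consider an instance $I(S,B)$ from Appendix E.2. It is non-robust exactly when $\rho=0$. If $\rho>0$, Lemma 3 gives $\mu>0$, and therefore
$$\rho\ge\frac{\mu}{C}\ge\frac1{Cf(L)} .$$
The number $\rho$ is the minimum of an explicit Lipschitz function on a cube, so it can be computed to any precision. We can therefore decide whether $\rho=0$. This decides robustness of every $I(S,B)$, and Appendix E.2 then decides $\mathrm{Th}(\mathbb R_{\exp})$. ∎
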